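\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\R{\mathbb R}

\begin{document}
\title{Exact Shock Threshold for a Nonlinear String with Local Degenerate Kelvin--Voigt Damping and Data in the Undamped Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear string with fixed ends
$$u_{tt}-[\sigma(u_x)+b(x)u_{xt}]_x=0,\qquad x\in(-1,1),\ t>0,$$
where $b=0$ on $(-1,0)$ and $b=x^\alpha$ on $(0,1)$, $0\le\alpha<1$. The stress law $\sigma$ is smooth, has positive derivative, and is not linear near $0$. The linearized string is known to decay at the rate $t^{-1/\theta}$, $\theta=\frac{1-\alpha}{2-\alpha}$. We ask whether this weak damping prevents shocks, for smooth data compactly supported in the undamped half.

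Let $s_*=\frac32+\theta$ if $\sigma''(0)\ne0$, and $s_*=\frac32$ otherwise. We prove that smallness of such data in $B^{s+1}_{2,q}\times B^s_{2,q}$ guarantees a global solution if and only if $s>s_*$, or $s=s_*$ and $q=1$. In particular, when $\sigma''(0)\neq0$, smallness in $H^3\times H^2$ prevents shocks exactly when $\alpha>0$. At the index $\frac32+\theta$ the shock is produced by a cascade of pulses, each of which compresses the next one while being absorbed.
\end{abstract}

\section{Introduction}

We study the longitudinal motion of a nonlinear string, half of which is made of a Kelvin--Voigt material:
\begin{equation}\label{sys}
\begin{cases}
u_{tt}-[\sigma(u_x)+b(x)u_{xt}]_x=0, & -1<x<1,\ t>0,\\
u(-1,t)=u(1,t)=0,\\
u(\cdot,0)=u_0,\quad u_t(\cdot,0)=v_0.
\end{cases}
\end{equation}
Throughout the paper we assume
\begin{gather}
b=0\ \text{on }[-1,0],\qquad b(x)=x^\alpha\ \text{on }(0,1],\qquad 0\le\alpha<1,\tag{H1}\\
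\sigma(0)=0,\quad\sigma'(0)=1,\quad \tfrac12\le\sigma'\le2,\quad \sigma^{(k)}\in L^\infty(\R)\ \text{for all }k\ge1.\tag{H2}
\end{gather}
We are concerned with small strains, so the global bounds in (H2) can be arranged by changing $\sigma$ away from $0$.

The linear case $\sigma(w)=w$ has a long history. For $\alpha=0$ the semigroup is not exponentially stable \cite{CLL}, and its optimal decay rate is $t^{-2}$ \cite{LR,ARSVG}. For $\alpha\ge1$ the decay is exponential \cite{LZ}. Under (H1), Han, Liu and Zhang \cite{HLZ} obtained the rate $t^{-1/\theta}$, where
$$\theta=\frac{1-\alpha}{2-\alpha}\in\Big(0,\frac12\Big].$$
See \cite{RZ} for recent related results on Timoshenko beams, and \cite{Ast} for semilinear waves with local Kelvin--Voigt damping.

For a nonlinear stress law, decay has to compete with the steepening of waves. Without damping, arbitrarily small solutions break down \cite{Lax,MM,KM}. A positive constant $b$ prevents this \cite{GMM}. So does a dashpot at one end, for data small in $C^2\times C^1$ \cite{GL}; dynamic boundary conditions are treated in \cite{AC,PP}. The damping in \eqref{sys} is weaker than a dashpot, because the interface $x=0$ reflects short waves almost completely. Does it still prevent shocks, and how does the answer depend on $\alpha$? We know of no published result on this question.

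We take real data in $\cD=C_c^\infty(-1,0)\times C_c^\infty(-1,0)$, extended by zero, and measure them in the Besov norms
$$\|(u_0,v_0)\|_{s,q}=\|u_0\|_{B^{s+1}_{2,q}(\R)}+\|v_0\|_{B^s_{2,q}(\R)},\qquad s>0,\ 1\le q\le\infty.$$
For $q=2$ this is the norm of $H^{s+1}\times H^s$. By a \emph{solution} we mean a function $u\in C^\infty([0,\tau);W^{1,\infty}(-1,1))$ satisfying \eqref{sys}, with the equation understood in distributions. Its maximal time of existence is denoted by $\tau_*$.

\begin{definition}
A solution \emph{forms a shock} if $\tau_*<\infty$, $u_x$ and $u_t$ are bounded, and $u_{xt}$ is unbounded. System \eqref{sys} is \emph{shock-free in the class $(s,q)$} if $\tau_*=\infty$ for all data in $\cD$ with sufficiently small norm $\|\cdot\|_{s,q}$.
\end{definition}

We determine all the shock-free classes. When $\sigma''(0)\ne0$, the critical index has a simple explanation. A pulse of height $a$ and width $h$ steepens in a time of order $h^2/a$, and is absorbed in a time of order $h^{-\theta}$. The two times agree for $a=h^{2+\theta}$, which corresponds to $s=\frac32+\theta$. At this index a single small pulse never breaks. However, a pulse of norm $\eta$ leaves all much narrower pulses travelling with it permanently compressed, by a factor of at least $e^{c\eta}$. The exponents of these factors add, while the norms add only in $\ell^q$. This is why $q=1$ is the only admissible endpoint.

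Several of our tools are borrowed. The Riccati equation along characteristics is due to Lax \cite{Lax}, and the comparison of solutions with successively smoothed data goes back to Bona and Smith \cite{BS}. Combining energy estimates with a decay estimate that loses derivatives is usual for systems of regularity-loss type \cite{IK}. The idea of accumulating a large deformation over many scales, and letting it act on a high-frequency perturbation, was used by Bourgain and Li \cite{BL} for the Euler equations.

Section 2 contains the preliminaries and the three main theorems. These are proved in Sections 3, 4 and 5, and Section 6 summarizes the results.

\section{Main Results and Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(-1,1)$ and $L^\infty(-1,1)$. Let $\cH=H_0^1(-1,1)\times L^2(-1,1)$, with $\|(u,v)\|_\cH^2=\|u'\|^2+\|v\|^2$, and
$$\cA(u,v)=(v,(u'+bv')'),\qquad D(\cA)=\{(u,v)\in\cH:\ v\in H_0^1,\ u'+bv'\in H^1\}.$$

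\begin{lemma}[{\cite[Lemma 2.1 and Theorem 2.1]{HLZ}}]\label{linear}
The operator $\cA$ is boundedly invertible and generates a contraction semigroup. Moreover, $\|e^{t\cA}V\|_\cH\le Ct^{-1/\theta}\|\cA V\|_\cH$ for $t\ge1$ and $V\in D(\cA)$.
\end{lemma}

We use standard facts on Besov spaces \cite{BCD}, and the following Gagliardo--Nirenberg inequalities.

\begin{lemma}\label{GN}
On an interval of length one, for $0\le j<k$,
\begin{gather*}
\|f\|_{H^j}\le C\|f\|_{L^2}^{1-\frac jk}\|f\|_{H^k}^{\frac jk},\qquad
\|f\|_{C^j}\le C\|f\|_{L^2}^{1-\frac{2j+1}{2k}}\|f\|_{H^k}^{\frac{2j+1}{2k}},\\
\|f\|_{C^0}\le C\|f\|_{L^2}+C\|f\|_{L^2}^{2/3}\|f'\|_{C^0}^{1/3}.
\end{gather*}
If $n\ge2$ and $i_1,\dots,i_n\ge1$ have sum $k+1$, then
\begin{equation}\label{prod}
\big\|\,|f^{(i_1)}|\cdots|f^{(i_n)}|\,\big\|_{L^2}\le C\|f\|_{C^0}^{n-2}\|f\|_{C^1}\|f\|_{H^k}.
\end{equation}
\end{lemma}

Inequality \eqref{prod} is trivial for $k=1$. For $k\ge2$, put $\nu=\frac{k+1}k$ and $\nu'=\frac{k+1-n}{k-1}$. The usual inequalities for $f$ and for $f'$ bound the product by $C\|f\|_{C^0}^{n-\nu}\|f\|_{H^k}^{\nu}$ in $L^{2/\nu}$ and by $C\|f\|_{C^1}^{n-\nu'}\|f\|_{H^k}^{\nu'}$ in $L^{2/\nu'}$. H\"older's inequality then gives \eqref{prod}.

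The next lemma is proved in Section 3.

\begin{lemma}\label{local}
Each datum in $\cD$ generates a unique maximal solution. If $\tau_*<\infty$, then $u_{xt}$ is unbounded.
\end{lemma}

Set $s_*=\frac32+\theta$ if $\sigma''(0)\ne0$, and $s_*=\frac32$ if $\sigma''(0)=0$. Under (H1) and (H2), our results are as follows.

\begin{theorem}\label{global}
There are $\varepsilon_0,C>0$ such that, if $(u_0,v_0)\in\cD$ and $\varepsilon=\|(u_0,v_0)\|_{s_*,1}\le\varepsilon_0$, then $\tau_*=\infty$ and
$$\|u_x(t)\|_\infty+\|u_{xt}(t)\|_\infty\le C\varepsilon,\qquad \|(u,u_t)(t)\|_\cH\le C\varepsilon(1+t)^{-s_*/\theta}.$$
\end{theorem}

\begin{theorem}\label{pluck}
Let $\sigma''(0)\ne0$ and $0\ne f\in C_c^\infty(-\frac12,\frac12)$. For $0<h\le1$ take $u_0=af((x+\frac12)/h)$ and $v_0=0$. There is $C_1>0$, independent of $a$ and $h$, such that $\tau_*=\infty$ if $|a|\le h^{2+\theta}/C_1$, while for $C_1h^{2+\theta}\le|a|\le h^2/C_1$ a shock forms at the time
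$$\tau_*=\frac{4h^2}{|a\,\sigma''(0)|\max|f''|}\Big(1+O\big(h^{2+\theta}/|a|\big)\Big).$$
\end{theorem}

The leading term is the breaking time of the undamped string. Taking $a=C_1h^{2+\theta}$, we also see that smallness in $C^2\times C^1$ does not prevent shocks, in contrast with \cite{GL}.

\begin{theorem}\label{endpoint}
Suppose that $\sigma$ is not linear in any neighbourhood of $0$. For every $q>1$ and $\varepsilon>0$ there is a datum in $\cD$ with $\|(u_0,v_0)\|_{s_*,q}<\varepsilon$ whose solution forms a shock, with $|u_x|+|u_t|<\varepsilon$ for all $t<\tau_*$.
\end{theorem}

Theorems \ref{global} and \ref{endpoint} and the embeddings between Besov spaces give the classification.

\begin{corollary}
If $\sigma$ is not linear in any neighbourhood of $0$, then \eqref{sys} is shock-free in the class $(s,q)$ if and only if $s>s_*$, or $s=s_*$ and $q=1$.
\end{corollary}

\section{Estimates for Solutions (Proof of Theorem \ref{global})}

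Put
$$w=u_x,\qquad v=u_t,\qquad p=\sigma(w),\qquad T=p+bw_t,\qquad U=(p,v).$$
With $m=m(p)=1/\sigma'(w)$, the equation becomes
\begin{equation}\label{first}
mp_t=w_t=v_x,\qquad v_t=T_x.
\end{equation}
Hence $T$ is smooth in $t$ with values in $W^{2,\infty}$, and $U$ is smooth in $(x,t)$ for $x\in[-1,0]$. At $t=0$ all time derivatives of $u$ vanish on $[0,1]$, so there we extend $u$ by zero to $t<0$. The energy $\int(\frac12v^2+\int_0^w\sigma)\,dx$ is nonincreasing, which gives
\begin{equation}\label{mono}
\|U(t)\|\le C\|U(t')\|\qquad(t\ge t').
\end{equation}

In this section an integer subscript on $p,w,v,T$ counts time derivatives, and $H_k=\sum_{l\le k}\|\partial_t^lU\|$. We have $w_{k+1}=mp_{k+1}+R_k$, where $R_0=0$ and $R_k$ is a linear combination of the terms
\begin{equation}\label{Rk}
m^{(n-1)}(p)\,p_{i_1}\cdots p_{i_n},\qquad n\ge2,\quad i_1,\dots,i_n\ge1,\quad i_1+\dots+i_n=k+1.
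\end{equation}
Multiplying $v_{k+1}=\partial_xT_k$ by $v_k$ shows that $\cE_k=\frac12\int(mp_k^2+v_k^2)$ satisfies
\begin{equation}\label{Ek}
\cE_k'+\int bw_{k+1}^2=\int\big(\tfrac12m_tp_k^2-p_kR_k\big).
\end{equation}
Next, let $\hat u$ and $u$ satisfy the boundary conditions and the equation, with right-hand sides differing by $F(t)\in H^{-1}$. For $\rho=\hat u-u$ and $\hat a=\int_0^1\sigma'(w+r\rho_x)\,dr$,
\begin{equation}\label{diff}
\begin{gathered}
\frac12\frac d{dt}\int(\rho_t^2+\hat a\rho_x^2)+\int b\rho_{xt}^2=\frac12\int\hat a_t\rho_x^2+\langle F,\rho_t\rangle,\\
|\hat a_t|\le C(|\sigma''(0)|+|w|+|\hat w|)(|w_t|+|\hat w_t|).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{local}]
Uniqueness follows from \eqref{diff}. By Borel's lemma there is $\tilde u\in C^\infty(\R;W^{1,\infty})$ which satisfies the initial and boundary conditions, and the equation to infinite order at $t=0$. Thus $\tilde v_t=(\tilde T+e)_x$, where $e\in C^\infty(\R;L^\infty)$ is flat at $t=0$. Redefine $e=0$ for $t<0$. Let $\beta=b+\epsilon$ with $0<\epsilon<1$. Using the transformation of Andrews and Pego \cite{An,Pe}, we solve
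$$P_t=\beta P_{xx}+Z,\qquad Q_t=-Z,\qquad Z=\sigma\big(\tilde w+(P+Q)/\beta\big)-\sigma(\tilde w)-e,$$
with $P_x(\pm1)=0$ and $P=Q=0$ at $t=-1$. The operator $\beta\partial_x^2$ is self-adjoint in $L^2(dx/\beta)$, with form domain $H^1$. The map $Z:\R\times H^1\times L^\infty\to L^\infty$ is smooth, and globally Lipschitz in $(P,Q)$. By the theory of semilinear parabolic equations \cite[\S3.3--3.4]{He}, the solution is global and smooth in $t>-1$ with values in $H^1\times L^\infty$. It vanishes for $t\le0$. The function $u=\tilde u+\int_0^tP_x$ has the same Taylor series as $\tilde u$ at $t=0$, and solves \eqref{first} with $T=p+\beta w_t-\epsilon\tilde w_t$.

We derive bounds on finite time intervals, independent of $\epsilon$. The extra term $\epsilon\int\tilde w_{k+1}w_{k+1}$ in \eqref{Ek} is absorbed by the dissipation, up to a constant. Therefore
\begin{equation}\label{loc1}
\cE_k'\le C\big(1+\|p_1\|_\infty\cE_k+\|R_k\|\cE_k^{1/2}\big).
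\end{equation}
For fixed $x$ we have $\beta m\,\partial_tp_l+p_l=T_l+\epsilon\tilde w_{l+1}-\beta R_l$. Since $\|T_l\|_\infty\le\|T_l\|_{L^1}+\|v_{l+1}\|_{L^1}$, it follows that
\begin{equation}\label{loc2}
\|p_l(t)\|_\infty\le C\sup_{[0,t]}\big(1+H_{l+1}+\|R_l\|_{L^1}\big)+2\int_0^t\|R_l\|_\infty .
\end{equation}
Now $|R_1|\le Cp_1^2$ and $\|R_1\|+\|R_2\|\le C(1+\|p_1\|_\infty^2)H_2$. Thus a bound on $\int_0^t(1+\|p_1\|_\infty^2)$ gives a bound on $H_2$, and then on $\|p_1\|_\infty$. So both are bounded on an interval independent of $\epsilon$. Let $k\ge3$, and suppose that $H_{k-1}$ and $\|p_l\|_\infty$, $1\le l\le k-2$, are bounded. Then \eqref{Rk} gives
$$|R_{k-1}|\le C(1+|p_{k-1}|),\qquad \|R_k\|\le C(1+H_k+\|p_{k-1}\|_\infty).$$
By \eqref{loc1}, \eqref{loc2} and Gronwall's lemma, $H_k$ and $\|p_{k-1}\|_\infty$ are bounded on the same interval. By \eqref{diff} the approximations converge in $\cH$ as $\epsilon\to0$, and the limit is a solution.

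Finally, suppose that $\tau_*<\infty$ and $w_t$ is bounded. The same estimates with $\epsilon=0$ give $u\in C^\infty([0,\tau_*];W^{1,\infty})$. Repeating the construction at $\tau_*$, with $\tilde u$ a smooth extension of $u$, contradicts maximality.
\end{proof}

We shall control a solution by the two norms
$$N_i=N_i(U(t))=\|U(t)\|+\|U(t)\|_{C^i[-1,0]},\qquad i=0,1.$$
For $f\ge0$ let $f^*(t)=\sup_{0\le t'\le t}e^{-\mu(t-t')}f(t')$, where $\mu\in(0,\frac14]$ is fixed in the next proof. Then $e^{\mu t}f^*(t)$ is nondecreasing, and
\begin{equation}\label{star}
\int_0^\infty f^*\,dt\le C\sum_{n\ge0}\ \sup_{[n,n+1]}f.
\end{equation}
The following lemma shows that no derivative is lost in the damped half.

\begin{lemma}\label{interface}
If $N_0\le K$ on $[0,t]$, then at time $t$, for every $\xi\in(0,1]$,
\begin{gather}
\|w\|_\infty+\|v\|_\infty+\|bw_t\|_\infty\le CN_0^*,\qquad \|w_t\|_\infty\le C_KN_1^*,\label{sup}\\
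|v_t(0,t)|\le C_K\big(\xi^{-1}N_0^*+\xi^{1-\alpha}N_1^*\big).\label{jump}
\end{gather}
\end{lemma}

\begin{proof}
We work on $(0,1)$, and suprema are taken up to time $t$. Let $S$ be smooth in time with values in $W^{2,\infty}$, and $f,F$ smooth with values in $L^\infty$. Suppose that all three vanish for negative times, and that
$$S_t-bS_{xx}=f_t+F,\qquad S_x(1,\cdot)=0.$$
We claim that for every $\nu>0$,
\begin{equation}\label{claim}
\sup|S|\le\sup|S(0,\cdot)|+C\sup|bF|+\nu\sup|bf_t|+C_\nu\sup\|bf\|_{L^2(0,1)}.
\end{equation}

Let us first use this claim. By \eqref{first}, $T_t-bT_{xx}=p_t$ and $T_x(1,\cdot)=0$. So we may take $S=e^{\mu t}T$, $f=e^{\mu t}p$ and $F=\mu(S-f)$. The ordinary differential equation $bp_t=\sigma'(w)(T-p)$ gives $|f|+|bf_t|\le C\sup|S|$. For small $\mu$ and $\nu$, \eqref{claim} yields $|T|\le CN_0^*$. This proves the first part of \eqref{sup}, since $v_x=w_t$ and $1/b$ is integrable.

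Next take $S=e^{\mu t}T_t$, $f=e^{\mu t}p_t$ and $F=\mu(S-f)$. From $bw_{tt}+\sigma'(w)w_t=T_t$ we get $e^{\mu t}(|w_t|+|bw_{tt}|)\le C\sup|S|$. Since $bp_{tt}=\sigma'bw_{tt}+\sigma''w_t\cdot bw_t$, also $|bf_t|\le C_K\sup|S|$. Moreover $|bf|\le Ce^{\mu t}N_0^*$ and $T_t(0,t)=(\sigma'(w)v_x)(0^-,t)$. With $\mu$ small independently of $K$, and $\nu$ small depending on $K$, we obtain
$$|w_t|+|bT_{xx}|\le C_KN_1^*.$$
This completes \eqref{sup}. It also gives \eqref{jump}, because
$$|v_t(0,t)|=|T_x(0,t)|\le 2\xi^{-1}\|T\|_\infty+\int_0^\xi|T_{xx}|\,dx.$$

It remains to prove \eqref{claim}. Let $\cL=b\partial_x^2$ be the self-adjoint operator on $\mathcal X=L^2(dx/b)$ given by the form $\int|g'|^2$ on $\mathcal V=\{g\in H^1:g(0)=0\}$. We have $\mathcal V\subset L^\infty\subset\mathcal X$. The semigroup $e^{t\cL}$ preserves positivity and is contractive on $L^\infty$. Write $\mathcal Ig=\int_0^te^{(t-r)\cL}g(r)\,dr$. By the weak maximum principle,
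$$|S-\mathcal I(f_t+F)|\le\sup|S(0,\cdot)|.$$
The kernel of $(-\cL)^{-1}$ is $\min(x,y)/b(y)$. Hence, for bounded $g$ supported in $x\le\xi$,
$$|\mathcal Ig|\le\sup|bg|\int_0^\xi y^{1-2\alpha}dy=C\xi^{2-2\alpha}\sup|bg|.$$
This handles $F$ (with $\xi=1$), and the part of $f_t$ in $x\le\xi$ (with $\xi$ small). Let $g=f\mathbf 1_{x>\xi}$. The times $r>t-\delta$ contribute at most $\delta\xi^{-\alpha}\sup|bf_t|$ to $\mathcal Ig_t$. After an integration by parts, the remaining times contribute
$$e^{\delta\cL}g(t-\delta)+\int_{-\infty}^{t-\delta}\cL e^{(t-r)\cL}g(r)\,dr.$$
By the spectral theorem, its norm in $\mathcal V$ is at most $C\delta^{-1/2}\sup\|g\|_{\mathcal X}\le C_{\delta,\xi}\sup\|bf\|_{L^2}$. Choosing first $\xi$ and then $\delta$ proves \eqref{claim}.
\end{proof}

Define
$$\Gamma=N_0^*+|\sigma''(0)|N_1^*,\qquad [U]_\tau=\sup_{[0,\tau]}N_1+\int_0^\tau\Gamma\,dt.$$
The quantity $[U]_\tau$ is subadditive in $U$ and continuous in $\tau$. By Lemmas \ref{local} and \ref{interface}, a solution can be continued as long as $[U]_\tau$ stays bounded.

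\begin{lemma}\label{apriori}
Let $[U]_\tau\le K$, $k\ge2$, and $M=\|(u_x,u_t)(0)\|_{H^k}$. Then, for $t\le\tau$,
\begin{equation}\label{tame}
H_k(t)+\|U(t)\|_{H^k(-1,0)}+(1+t)^{k/\theta}\|U(t)\|\le C_{k,K}M.
\end{equation}
If $\hat u$ is another solution with $[\hat U]_\tau\le K$, then $\|U(t)-\hat U(t)\|\le C_K\|U(0)-\hat U(0)\|$.
\end{lemma}

\begin{proof}
Constants may depend on $k$ and $K$. The last assertion follows from \eqref{diff}, since $\|\hat a_t\|_\infty\le C(\Gamma+\hat\Gamma)$ by \eqref{sup}.

On $(-1,0)$ we have $U_t=B(U)U_x$ with an invertible matrix $B$. So $\partial_t^lU-B^l\partial_x^lU$ is a sum of products of at least two $x$-derivatives of $U$, of total order $l$, with bounded coefficients. By \eqref{prod} and induction, $\|U\|_{H^k(-1,0)}$ is comparable to $\sum_{l\le k}\|\partial_t^lU\|_{L^2(-1,0)}$. In particular $H_k(0)\le CM$. Since $|m'(p)|\le C(|\sigma''(0)|+|p|)$, \eqref{Rk} and \eqref{prod} also give
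$$\|R_l\|_{L^2(-1,0)}\le C\Gamma H_k\qquad(l\le k).$$
For $x\in(0,1)$ we apply \eqref{prod} in the time variable, on $J=[t-1,t]$. By \eqref{sup},
$$\|R_l(x,\cdot)\|_{L^2(J)}\le C\Gamma(t)\|p(x,\cdot)\|_{H^k(J)}.$$
Finally, $\|m_t\|_\infty\le C\Gamma$. Let $\cE=\sum_{l\le k}\cE_l$ and $t^-=\max(t-1,0)$. Then \eqref{Ek} gives
$$\cE(t)\le\cE(t^-)+C\Gamma(t)\int_{t^-}^t\cE\le\cE(t^-)+C\int_{t^-}^t\Gamma(\min(r+1,\tau))\,\cE(r)\,dr.$$
We add these inequalities for $t,t-1,\dots$ and apply Gronwall's lemma. The weight has integral at most $CK$, so the first two terms in \eqref{tame} are bounded by $CM$.

For the decay, let $V=(z,v)\in\cH$, where $z_x$ is $p$ minus its mean. Since $\int w=0$, we have $\int z_xw=\int pw\ge\frac12\|w\|^2$. Hence $\|V\|_\cH$ is comparable to $\|U\|$. Moreover $V\in D(\cA)$, $\cA V=(v,v_t)$, and
\begin{equation}\label{duh}
\|\cA V\|_\cH\le C\|U_t\|,\qquad\|V_t-\cA V\|_\cH\le\|(\sigma'(w)-1)w_t\|\le C\Gamma\|U\|.
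\end{equation}
For $t\ge2$, Duhamel's formula from time $t/2$ and Lemma \ref{linear} give
$$\|U(t)\|\le Ct^{-1/\theta}\|U_t(t/2)\|+C\int_{t/2}^t\Gamma\|U\|.$$
The Landau--Kolmogorov inequality on $J=[t/2,t/2+1]$ gives $\|U_t(t/2)\|\le CM^{1/k}\sup_J\|U\|^{1-1/k}$. Thus $f(t)=(1+t)^{k/\theta}\|U(t)\|$ satisfies
$$f(t)\le CM+CM^{1/k}\big(\sup\nolimits_{[0,\tau]}f\big)^{1-1/k}+C\int_0^t\Gamma f.$$
Gronwall's lemma and Young's inequality now give $f\le CM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
We first smooth the datum without leaving $\cD$. Take $\chi\in C_c^\infty(0,\frac14)$ with integral one and vanishing moments of orders $1,2,3$. With a fixed cutoff, split the datum into parts supported in $(-1,-\frac13]$ and $[-\frac23,0)$. Convolve them with $2^j\chi(2^jx)$ and $2^j\chi(-2^jx)$ respectively, and add the results. Let $u^j$, $0\le j<n$, be the corresponding solutions, and put $u^{-1}=0$, $u^n=u$. With $W^j=(u^j_x,u^j_t)(0)$, set
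$$M_j=\|W^j\|_{H^3}+\|W^{j-1}\|_{H^3}+2^{3j}\|W^j-W^{j-1}\|.$$
Since $0<s_*<3$ and the datum is smooth, the standard mollifier estimates give, for large $n$,
$$\sum_{j=0}^n2^{(s_*-3)j}M_j\le C\varepsilon,\qquad \|W^j\|_{C^1}\le C\varepsilon .$$

We argue by induction on $j$. Suppose that $u^{j-1}$ is global with $[U^{j-1}]_\infty\le1$, and consider any $\tau$ with $[U^j]_\tau\le1$. Put $D^j=U^j-U^{j-1}$ and $\omega=\max(2^j,t^{1/\theta})$. Lemma \ref{apriori} gives
\begin{equation}\label{block}
\|D^j(t)\|\le CM_j\omega^{-3},\qquad\|D^j(t)\|_{H^3(-1,0)}\le CM_j .
\end{equation}
By Lemma \ref{GN}, $N_0(D^j)\le CM_j\omega^{-5/2}$ and $N_1(D^j)\le CM_j\omega^{-3/2}$. So \eqref{star} yields
$$[D^j]_\tau\le CM_j\big(2^{-3j/2}+2^{(\theta-5/2)j}+|\sigma''(0)|2^{(\theta-3/2)j}\big)\le C2^{(s_*-3)j}M_j.$$
Adding the bounds for $D^0,\dots,D^j$ gives $[U^j]_\tau\le C\varepsilon\le\frac12$ if $\varepsilon_0$ is small. By continuity in $\tau$, the solution $u^j$ is global and satisfies this bound for all $\tau$. For $j=n$ we obtain
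\begin{equation}\label{control}
[U]_\infty\le C\varepsilon.
\end{equation}
The pointwise estimates follow from \eqref{sup}. The decay estimate follows by summing \eqref{block}, since $\omega^{-3}\le C2^{(s_*-3)j}(1+t)^{-s_*/\theta}$.
\end{proof}

\section{A Criterion for Shocks (Proof of Theorem \ref{pluck})}

Let $c=\sqrt{\sigma'(w)}$ and $\Phi(w)=\int_0^w\sqrt{\sigma'}$. On $[-1,0]$ the Riemann invariants $r^\pm=\Phi(w)\mp v$ satisfy $D_\pm r^\pm=0$, where $D_\pm=\partial_t\pm c\partial_x$. Assume $\sigma''(0)\neq0$ and put
$$y^\pm=\tfrac14\sigma''(0)\,c^{-1/2}r^\pm_t,\qquad G(t)=\max_{x\in[-1,0],\,\pm}|y^\pm(x,t)|.$$
Since $r_t^\pm=cv_x\mp p_x$, $G$ is comparable to $\max_{[-1,0]}|U_x|$. The identities $D_\pm r_t^\pm=(c_t/c)r_t^\pm$, $2cw_t=r_t^++r_t^-$ and $cD_\pm w=r_t^\mp$ give Lax's equation
\begin{equation}\label{riccati}
D_\pm y^\pm=\kappa\,(y^\pm)^2,\qquad\kappa=\frac{\sigma''(w)}{\sigma''(0)c^{5/2}}=1+O(|w|).
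\end{equation}
The boundary relations are $r^+=r^-$ at $x=-1$ and $r^-=r^++2v$ at $x=0$.

A \emph{ray} is a characteristic reflected at both ends of $[-1,0]$. Equivalently, it is a curve $x(t)=\Pi(X(t))$, where
\begin{equation}\label{ray}
X'=c(\Pi(X),t),\qquad\Pi(X)=-\operatorname{dist}(X,2\mathbb Z).
\end{equation}
Along a ray, let $y$ be $y^+$ on the arcs moving right and $y^-$ on the arcs moving left. Then $y'=\kappa y^2$, except for jumps of size at most $C|v_t(0,t)|$ at the visits to $x=0$. These visits are more than one unit of time apart.

\begin{proposition}\label{shock}
There are $\lambda_0,C>0$ with the following property. Let $0\le t_0<\tau_*$ and $N_0\le1$ on $[0,t_0]$. Suppose that $\gamma=G(t_0)\in(0,1]$ is attained by a positive value of $y^+$ or $y^-$, and that for some $\ell>0$,
$$G^*(t_0)\le2\gamma,\qquad\|U\|^*(t_0)\le\ell^{3/2}\gamma,\qquad\lambda:=\ell^\theta/\gamma\le\lambda_0.$$
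Then a shock forms, $|\gamma(\tau_*-t_0)-1|\le C\lambda$, and $N_0\le C\ell$ on $[t_0,\tau_*)$.
\end{proposition}

\begin{proof}
Note that $\ell\le\lambda^2$. Let $\bar G(t)=\max_{[t_0,t]}G$. By \eqref{mono} and Lemma \ref{GN}, for $t\ge t_0$,
\begin{equation}\label{amp}
N_0^*\le C\ell\gamma^{2/3}\bar G^{1/3}\le C\ell\bar G,\qquad N_1^*\le C\bar G.
\end{equation}
Let $[t_0,\tau')$ be the maximal interval on which the solution exists and $N_0<\lambda$. There $\kappa=1+O(\lambda)$. By \eqref{jump} with $\xi=\ell^{1/(2-\alpha)}$, every jump of $y$ is at most $C\ell^\theta\bar G=C\lambda\gamma\bar G$.

Put $\gamma_n=2^n\gamma$. Suppose that $t_n<\tau'$, that $\bar G(t_n)=\gamma_n$, and that $y(t_n)=\gamma_n$ on some ray. Let $t_{n+1}$ be the first time at which $\bar G=2\gamma_n$, or $\tau'$ if there is none. Between $t_n$ and $\min(t_{n+1},t_n+1/\gamma_n)$, the jumps on any ray add up to at most
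$$C\lambda\gamma\gamma_n(1+1/\gamma_n)\le C\lambda\gamma_n.$$
Removing them, we write $y=\tilde y+O(\lambda\gamma_n)$, where $\tilde y$ is continuous, $\tilde y(t_n)=y(t_n)$ and $\tilde y'=\kappa y^2\ge0$. Consequently
$$y\ge-(1+C\lambda)\gamma_n,\qquad\text{and}\qquad(1/\tilde y)'=-1+O(\lambda)\ \text{ whenever }\tilde y\ge\gamma_n.$$
On the ray with $y(t_n)=\gamma_n$, the bound $y\le2\gamma_n$ forces $t_{n+1}-t_n\le(1+C\lambda)/(2\gamma_n)$. If $t_{n+1}<\tau'$, the value $2\gamma_n$ must be attained by a positive $y$, and the ray which attains it gives $t_{n+1}-t_n\ge(1-C\lambda)/(2\gamma_n)$. The argument can therefore be repeated, and summation gives $\tau'-t_n\le(1+C\lambda)/\gamma_n$.

We now show that $\tau'=\tau_*$. While $\bar G\le4$, \eqref{amp} gives $N_0^*\le C\ell$. If a time $t_n<\tau'$ with $2\le\gamma_n<4$ is reached, then $\tau'-t_n<1$, so each ray meets $x=0$ at most once afterwards. Thus $|r^\pm|\le C\ell+2\sup_{[t_n,t]}|v(0,\cdot)|$. By \eqref{sup},
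$$|v(0,t)|\le\xi^{-1/2}\|U\|+C\xi^{1-\alpha}N_0^*.$$
A small fixed $\xi$ gives $N_0\le C\ell<\lambda/2$ on $[t_0,\tau')$. Hence $\tau'=\tau_*<\infty$. By Lemmas \ref{local} and \ref{interface}, a shock forms and $G$ is unbounded. So all $t_n$ are less than $\tau_*$ and $t_n\to\tau_*$. Summing the two bounds on $t_{n+1}-t_n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pluck}]
We have $\|(u_0,0)\|_{s_*,1}\le C|a|h^{-2-\theta}$, so the first assertion follows from Theorem \ref{global}. At $t=0$, $y^\pm=\mp\frac14\sigma''(0)c^{3/2}u_0''$. Thus $G(0)$ is attained by a positive value, and
$$\gamma=\tfrac14|a\,\sigma''(0)|h^{-2}\max|f''|\,\big(1+O(|a|/h)\big),\qquad\|U(0)\|\le Ch^{3/2}\gamma.$$
Apply Proposition \ref{shock} with $t_0=0$ and $\ell=Ch$. Here $\lambda\le Ch^{2+\theta}/|a|$, and $|a|/h\le h^{2+\theta}/|a|$ in the stated range.
\end{proof}

\section{A Cascade of Pulses (Proof of Theorem \ref{endpoint})}

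We may assume $q<\infty$.

The case $\sigma''(0)=0$ does not involve the damping. Choose an arbitrarily small $w_*$ with $\sigma''(w_*)\ne0$. Let $u_0=w_*f_1+f_2$ and $v_0=-\Phi(u_0')$, where $f_1,f_2\in C_c^\infty(-\frac34,-\frac14)$ and $f_1$ is fixed with $f_1'=1$ near $-\frac12$. For $q>1$ the functional $f\mapsto f''(-\frac12)$ is unbounded on $B^{5/2}_{2,q}$. So we can take $f_2$ arbitrarily small in that space with $\partial_xc(u_0')<-8$ at $x=-\frac12$. The datum is then small in $\|\cdot\|_{3/2,q}$. Its solution is the simple wave $w_t+c(w)w_x=0$, $v=-\Phi(w)$. This wave keeps its amplitude and breaks before $t=\frac18$, without having reached $x=0$.

From now on $\sigma''(0)\ne0$. Replacing $u$ by $-u$ and $\sigma(w)$ by $-\sigma(-w)$ if necessary, we assume $\sigma''(0)>0$. Call a global solution \emph{decaying} if $[U]_\infty<\infty$. The \emph{compression} of one of its rays is
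$$\Lambda=\exp\int_0^\infty\frac{c_t}{c}(x(t),t)\,dt.$$
It depends continuously on $X(0)$, by \eqref{ray} and dominated convergence.

\begin{proposition}\label{step}
There are $\eta_0,c_0,L,C>0$, depending only on $\alpha$ and $\sigma$, with the following property. Let $\bar u$ be a decaying solution with $\sup N_0(\bar U)<1$, having a ray of compression $\Lambda\ge1$ which starts in $(-1,0)$. Let $0<\eta\le\eta_0$ or $\eta=L$. For all small $h>0$ there is $\Psi_h\in\cD$ with
\begin{equation}\label{size}
\|\Psi_h\|_{H^{k+1}\times H^k}\le C\eta\Lambda^{-2}(\Lambda h)^{s_*-k},\qquad k=0,3,
\end{equation}
such that the solution $u$ with datum $(\bar u_0,\bar v_0)+\Psi_h$ satisfies $\sup N_0(U)\le\sup N_0(\bar U)+o(1)$ as $h\to0$, and:
\begin{enumerate}
\item[\rm(i)] if $\eta\le\eta_0$, then $u$ is decaying and has a ray, starting in $(-1,0)$, of compression at least $\Lambda e^{c_0\eta}$;
\item[\rm(ii)] if $\eta=L$, then $u$ forms a shock.
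\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{endpoint}]
Use the equivalent norm whose $q$-th power is $\sum_j2^{jqs_*}\|\Delta_j\cdot\|^q_{H^1\times L^2}$, where $\Delta_j$ are the Littlewood--Paley blocks. By \eqref{size},
$$2^{js_*}\|\Delta_j\Psi_h\|_{H^1\times L^2}\le C\eta\Lambda^{-2}\min\{(2^j\Lambda h)^{s_*},(2^j\Lambda h)^{s_*-3}\}.$$
For each fixed $j$ this tends to zero with $h$. So, for small $h$, adding $\Psi_h$ increases the $q$-th power of the norm by at most $C\eta^q\Lambda^{-2q}$. Start from $\bar u=0$, for which $\Lambda=1$. Apply (i) $n$ times and then (ii). The resulting solution forms a shock, and
$$\|(u_0,v_0)\|_{s_*,q}^q\le C\eta^q\sum_{k=0}^{n-1}e^{-2qc_0\eta k}+CL^qe^{-2qc_0\eta n}\le C\eta^{q-1}+CL^qe^{-2qc_0\eta n}.$$
Since $q>1$, this is arbitrarily small if we choose $\eta$ small and then $n$ large. Taking each $h$ small enough also makes $\sup N_0$ arbitrarily small, and \eqref{sup} gives the bound on $|u_x|+|u_t|$.
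\end{proof}

To prove the proposition, fix $\phi=\chi*\chi$, where $0\neq\chi\in C_c^\infty(-\frac14,\frac14)$ is real and even. Then $\hat\phi\ge0$, so $|\phi''(x)|<-\phi''(0)$ for $x\ne0$. The basic pulse is the datum
\begin{equation}\label{pulse}
u_0^\circ=\eta h^{2+\theta}\phi\big((x+\tfrac12)/h\big),\qquad v_0^\circ=-(u_0^\circ)'.
\end{equation}
The gain in (i) comes from the following fact about the linear string, whose proof we postpone.

\begin{lemma}\label{gain}
Let $u^\flat$ solve \eqref{sys} with $\sigma(w)=w$ and datum \eqref{pulse}. There is $c_1>0$ such that, for small $h$,
$$I:=\int_0^\infty v^\flat_x\big(\Pi(t-\tfrac12),t\big)\,dt\ge c_1\eta.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{step}]
Here $C$ depends only on $\alpha$ and $\sigma$. The symbols $O$ and $o$ refer to $h\to0$. They are uniform in $(x,t)$ but may depend on $\bar u$, the ray and $\eta$. Let $\bar x=\Pi(\bar X)$ be the given ray. Choose a time $t_1=h^{-\theta/4}+O(1)$ at which it passes through $x=-\frac12$ moving right.

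\medskip\noindent{\bf Observation I.} \emph{The solution $\bar u$ narrows a pulse by the factor $\Lambda$.}

By \eqref{tame} and Lemma \ref{GN}, $\bar U$ decays faster than any power of $t$, in $L^2(-1,1)$ and with all derivatives on $[-1,0]$. Label the rays of $\bar u$ near $\bar x$ by a small parameter $\zeta$, through $X(0)=\bar X(0)-\bar c(\bar x(0),0)\zeta$. Let $\zeta^+(x,t)$ and $\zeta^-(x,t)$ be the labels of the rays passing through $(x,t)$ to the right and to the left, where such rays exist. Then
$$\zeta^\pm_t\pm\bar c\,\zeta_x^\pm=0,\qquad\zeta^+=\zeta^-\ \text{ at }x=-1,0.$$
The map from one reflection time to the next differs from $t\mapsto t+1$ by a function which decays rapidly with all its derivatives. Hence the derivatives of $\zeta^\pm$ of each order are bounded uniformly in time. Along a ray, the logarithmic derivative of $\zeta^\pm_t$ is $\bar c_t/\bar c$. Thus $\zeta_t^\pm$ is bounded away from zero, and
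\begin{equation}\label{phase}
\zeta_t^\pm=\Lambda+o(1),\quad\zeta_x^\pm=\mp\Lambda+o(1)\qquad\text{if }t\ge t_1/2,\ \zeta^\pm=O(h).
\end{equation}
Set $\psi=0$ on $[0,1]$, and on $[-1,0]$ set
$$\psi=\eta h^{2+\theta}\,\bar c^{-1/2}\Big[\phi\Big(\frac{\zeta^+}{\Lambda h}\Big)-\phi\Big(\frac{\zeta^-}{\Lambda h}\Big)\Big],$$
each term being extended by zero. Then $\psi$ vanishes at $x=-1$ and $x=0$. We take $\Psi_h=(\psi,\psi_t)(\cdot,0)$. This pulse has height of order $\eta h^{2+\theta}$ and width of order $\Lambda h$, so \eqref{size} holds for small $h$.

The amplitude $A=\bar c^{-1/2}$ solves the transport equation $(A^2\zeta_t^\pm)_t=(\bar c^2A^2\zeta_x^\pm)_x$. Hence $\psi_{tt}-(\bar c^2\psi_x)_x=O(h^{2+\theta})$ on $(-1,0)$. The terms quadratic in $\psi$ are $O(h^{1+2\theta})$, and the support of $\psi(\cdot,t)$ has measure $O(h)$. So $\hat u=\bar u+\psi$ satisfies the equation with a right-hand side
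$$F=F_1+F_2(t)\delta_{x=0},\qquad\|F_1\|=O(h^{s_*+\theta}),\qquad F_2=O(h^{1+\theta}).$$
Here $F_2$ is the jump of the stress at the interface. In each unit time interval its support has measure $O(h)$.

\medskip\noindent{\bf Observation II.} \emph{The solution $u$ follows $\hat u$ up to time $t_1$.}

Let $K=[\bar U]_\infty+2$. As long as $[U]_\tau\le K$, Lemma \ref{apriori} gives
\begin{equation}\label{rough}
\|U\|_{H^3(-1,0)}+(1+t)^{3/\theta}\|U\|=O(h^{s_*-3}),\qquad\|U-\bar U\|=O(h^{s_*}).
\end{equation}
Hence $N_1(U-\bar U)=O(h^\theta)$. Since $t_1h^\theta\to0$, a continuity argument shows that $\tau_*>t_1$ and $[U]_{t_1}\le[\bar U]_\infty+o(1)$.

Apply \eqref{diff} to $\rho=\hat u-u$, which has zero initial data. Averaging over $(0,\xi)$ with $\xi=h^{1/(2-\alpha)}$ gives
$$|\rho_t(0,t)|\le\xi^{-1/2}\|\rho_t\|+C\xi^{(1-\alpha)/2}\|\sqrt b\rho_{xt}\|.$$
Since $\xi^{1-\alpha}=h/\xi=h^\theta$, it follows that
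$$|F_2\,\rho_t(0,t)|\le\|\sqrt b\rho_{xt}\|^2+Ch^\theta F_2^2+h^{(\theta-1)/2}|F_2|\,\|\rho_t\|.$$
Also $\int_0^{t_1}\|\hat a_t\|_\infty=O(1)$. Gronwall's lemma, followed by interpolation with the $H^3$ bounds, gives
\begin{equation}\label{close}
\|U-\hat U\|=O(t_1h^{s_*+\theta/2})=o(h^{s_*}),\qquad N_1(U-\hat U)=o(h^\theta)\qquad(t\le t_1).
\end{equation}

\medskip\noindent{\bf Observation III.} \emph{Assertion {\rm(ii)} holds.}

On $[t_1/2,t_1]$, $\bar U$ is smaller than any power of $h$. By \eqref{phase} and \eqref{close}, on this interval
$$y^\pm=-\tfrac12\sigma''(0)\eta h^\theta\phi''\big(\zeta^\pm/(\Lambda h)\big)+o(h^\theta),\qquad\|U\|\le C\eta h^{s_*}.$$
So $\gamma=G(t_1)=\frac12\sigma''(0)|\phi''(0)|\eta h^\theta(1+o(1))$, and it is attained by a positive value. The times before $t_1/2$ contribute only $O(e^{-\mu t_1/2})$ to $G^*(t_1)$ and $\|U\|^*(t_1)$. We may therefore take $t_0=t_1$ and $\ell=Ch$ in Proposition \ref{shock}, and then $\lambda\le C/\eta$. This proves (ii), with the bound on $N_0$, for a constant $L$ independent of $\bar u$.

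\medskip\noindent{\bf Observation IV.} \emph{For small $\eta$, the solution $u$ is decaying.}

Let $u^\circ$ be the solution of the nonlinear problem with datum \eqref{pulse}. By \eqref{control}, it is global and $[U^\circ]_\infty\le C\eta\le1$. Theorem \ref{global} applies to $u^\flat$ as well. Put $\Omega(t)=(1+h^\theta t)^{1/\theta}$, and note that $\int_0^\infty h^\theta\Omega^{-3/4}dt\le2$. By \eqref{mono} and \eqref{tame},
\begin{equation}\label{pure}
\|U^\circ\|+\|U^\flat\|\le C\eta h^{s_*}\Omega^{-3},\qquad\|U^\circ\|_{H^3(-1,0)}+\|U^\flat\|_{H^3(-1,0)}\le C\eta h^{s_*-3}.
\end{equation}
Let $D(t)=U(t_1+t)-U^\circ(t)$. By \eqref{phase} and \eqref{close}, $\|D(0)\|=o(h^{s_*})$. As long as $[U]_\tau\le K$, \eqref{diff} propagates this bound. Combining it with the decay in \eqref{rough} and \eqref{pure} gives $\|D\|=o(h^{s_*})\Omega^{-3/2}$. By Lemma \ref{GN},
\begin{equation}\label{late}
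N_0(D)=o(h^{1+\theta})\Omega^{-5/4},\qquad N_1(D)=o(h^\theta)\Omega^{-3/4}.
\end{equation}
Now \eqref{star} yields $[U]_\tau\le[\bar U]_\infty+[U^\circ]_\infty+o(1)<K$. So $u$ is decaying, \eqref{late} holds for all $t$, and $N_0$ satisfies the stated bound.

\medskip\noindent{\bf Observation V.} \emph{The compression increases.}

Take the ray $x=\Pi(X)$ of $u$ with $X(t_1)=\bar X(t_1)$. The Lipschitz constant of $\bar c(\cdot,t)$ is integrable in time, and $N_1(U-\bar U)=O(h^\theta)$. So \eqref{ray} gives $|X-\bar X|=O(t_1h^\theta)$ on $[0,t_1]$, and
$$\int_0^{t_1}\frac{c_t}c(x(t),t)\,dt=\log\Lambda+o(1).$$
For later times we use $c_t/c=\frac12\sigma''(0)v_x+O(N_0N_1)$. By \eqref{pure} and \eqref{late}, dropping the remainder and replacing $v(\cdot,t_1+t)$ by $v^\circ(\cdot,t)$ changes the integral by $o(1)$.

Next we replace $v^\circ$ by $v^\flat$. The vector $V$ in \eqref{duh} associated with $u^\circ$ differs initially from \eqref{pulse} by at most $C\|(u_x^\circ(0))^2\|$ in $\cH$. Duhamel's formula therefore gives $\|v^\circ-v^\flat\|\le C\eta^2h^{s_*}$. Together with \eqref{pure} and Lemma \ref{GN}, this yields
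$$\|v^\circ-v^\flat\|\le C\eta^{3/2}h^{s_*}\Omega^{-3/2},\qquad\int_0^\infty\|v_x^\circ-v_x^\flat\|_{C[-1,0]}\,dt\le C\eta^{5/4}.$$
Finally we straighten the ray. By \eqref{ray}, \eqref{pure} and \eqref{late}, for small $h$,
$$|x(t_1+t)-\Pi(t-\tfrac12)|\le C\int_{t_1}^\infty N_0(U)\le C\eta h.$$
Since $\|v^\flat_{xx}\|_{L^2(-1,0)}\le C\eta h^{\theta-1/2}\Omega^{-1}$, the Cauchy--Schwarz inequality bounds the resulting error by $C\eta^{3/2}$. Lemma \ref{gain} now gives
$$\int_0^\infty\frac{c_t}c(x(t),t)\,dt\ge\log\Lambda+\tfrac12\sigma''(0)c_1\eta-C\eta^{5/4}+o(1).$$
This proves (i) with $c_0=\frac14\sigma''(0)c_1$ and $\eta_0$ small. If the ray starts at an endpoint of $[-1,0]$, we replace it by a nearby one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gain}]
We omit the superscript, so $c=1$ and $r^\pm=w\mp v$. Extend the traces $r^\pm(t)=r^\pm(0,t)$ by zero to $t<0$. Following the characteristics, we find
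\begin{equation}\label{delay}
r^+(t)=r_0(t)+r^-(t-2),\qquad r_0(t)=2\eta h^{1+\theta}\phi'\big((\tfrac12-t)/h\big).
\end{equation}
Let $g=(r^+)'$. On $[-1,0]$ we have $2v_x=r_t^++r_t^-$. Along the ray, one of these two terms is the total derivative of $w$. The other is constant between the visits to $x=0$, which occur at the times $\frac12+2n$, and equals the value of $g$ at the next visit. Hence
\begin{equation}\label{poisson}
I+O(\eta h^\theta)=\sum_{n\in\mathbb Z}g(\tfrac12+2n)=\frac12\sum_{\omega\in\pi\mathbb Z}e^{i\omega/2}\hat g(\omega),
\end{equation}
where $\hat g(\omega)=\int e^{-i\omega t}g\,dt$. Poisson's formula applies because, by \eqref{tame} and interpolation in time, $v$ and $T$ are Schwartz functions of $t$ with values in $H^1(0,1)$. The term $\omega=0$ vanishes.

Fix $0\ne\omega\in\pi\mathbb Z$. On $(0,1)$,
$$i\omega\hat v=\hat T',\qquad\hat T=\big(b+(i\omega)^{-1}\big)\hat v',\qquad\hat v(1)=0.$$
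Integration by parts gives
$$-\operatorname{Re}\hat T(0)\overline{\hat v(0)}=d:=\int_0^1b|\hat v'|^2dx.$$
We use the length $\xi=|\omega|^{-1/(2-\alpha)}$ introduced in \cite{HLZ}. Let $\chi_\xi\ge0$ be smooth and supported in $[\xi/2,\xi]$, with integral one and $|\chi_\xi'|\le C\xi^{-2}$. On its support $|\hat T|\le2\xi^\alpha|\hat v'|$. Therefore
$$|\hat v(0)|\le\int_0^\xi|\hat v'|+\frac1{|\omega|}\Big|\int\chi_\xi'\hat T\Big|\le C\int_0^\xi|\hat v'|\le C|\omega|^{-\theta/2}d^{1/2}.$$
Since $e^{-2i\omega}=1$, \eqref{delay} gives $\hat r_0=-2\hat v(0)$. Also $\hat r^+=\hat T(0)-\hat v(0)$. It follows that
$$\operatorname{Re}\big(\hat r^+\overline{\hat r_0}\big)=2d+2|\hat v(0)|^2\ge C^{-1}|\omega|^\theta|\hat r_0|^2 .$$
If $\hat r_0=0$, then $d=0$ and $\hat r^+=0$. Since $i\omega e^{i\omega/2}\hat r_0=2\eta h^{1+\theta}(h\omega)^2\hat\phi(h\omega)\ge0$, in all cases
$$\operatorname{Re}\big(e^{i\omega/2}\hat g(\omega)\big)\ge C^{-1}\eta h\,|h\omega|^{2+\theta}\hat\phi(h\omega).$$
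The sum of the right-hand side over $\pi\mathbb Z$ is a Riemann sum, which tends to a positive multiple of $\eta$. The lemma follows from \eqref{poisson}.
\end{proof}

\section{Conclusion}

The damping in \eqref{sys} prevents shocks for small data, at a cost in regularity which we have determined exactly. The table lists the results under (H1) and (H2), for smooth data compactly supported in $(-1,0)$ and stress laws which are not linear near $0$. In each row, the critical index itself is shock-free for $q=1$ and for no other $q$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
stress law & $\alpha$ & critical index $s_*$ & small $H^3\times H^2$ data\\ \hline
$\sigma''(0)\ne0$ & $0$ & $2$ & may form shocks\\ \hline
$\sigma''(0)\ne0$ & $(0,1)$ & $\frac32+\frac{1-\alpha}{2-\alpha}$ & global solutions\\ \hline
$\sigma''(0)=0$ & $[0,1)$ & $\frac32$ & global solutions\\ \hline
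\end{tabular}
\end{center}

Two questions are not addressed here. The first concerns data which do not vanish in the damped half, where compatibility conditions at the degenerate interface must enter the definition of smallness. The second concerns $\alpha\ge1$. There the linear string is exponentially stable, but $1/b$ is not integrable and the proof of Lemma \ref{interface} does not apply.

\end{document}
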